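# A Unique Decomposition Escapes the Curse of Horizon in Dynamic Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic mediation analysis splits the long-run effect of a treatment policy into a mediated part and a direct part. Existing guarantees for estimating these parts assume good behavior of a hypothetical process in which the action follows one policy and the mediator follows another. We determine what can be learned when assumptions are placed only on policies that can be run. Suppose that every policy mixes within $\tau$ steps and that actions change mediator probabilities by a factor of at most $e^\zeta$. Put $I=\tau\zeta\tanh(\zeta/2)$. When $I$ is small, the delayed mediator effect of Ge et al. (2023) can be estimated at a nearly parametric rate. For fixed $\zeta$ and large $\tau$, its minimax sample complexity over all adaptive experiments is $\exp\exp\{I+O(\sqrt I)\}$. We then consider all continuous, scale-equivariant rules that split the effect on the basis of stationary interventions and are correct in the absence of interaction. Exactly one of them, the Aumann–Shapley rule, can be learned from polynomially many observations. Given the mediator law, its minimax error is $\zeta\tau/\sqrt n$ up to a logarithm, for state spaces of any size. Every other rule needs doubly exponentially many observations, and is PSPACE-hard to approximate even from an exact simulator.

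## 1 Introduction

A randomized trial shows whether a treatment works, and mediation analysis is used to ask why. In mobile health this question is dynamic, because treatments, mediators and outcomes are recorded daily for months.

The Intern Health Study is a typical case (NeCamp et al., 2020). A prompt may change mood directly or through sleep and exercise, and either influence may persist. Ge et al. (2023) modeled such studies by a mediated Markov decision process (MMDP). They wrote the long-run average treatment effect (ATE) as the sum of immediate direct and mediator effects (IDE, IME) and delayed direct and mediator effects (DDE, DME). The delayed effects dominated in their data. Their estimators use stationary density ratios in order to avoid the curse of horizon, that is, variance that grows exponentially with the number of decision points.

This paper asks whether that curse can in fact be avoided. The question differs from its analogue in policy evaluation in three ways. First, the DME is defined through a *crossed* process, with control actions and treated mediators. No policy generates this process, so an experimenter cannot obtain coverage by running it. Second, existing guarantees assume bounds on the density ratio and value function of the crossed process, and it is unclear whether these follow from good behavior of real policies. Third, the DME is one convention among many, so a negative answer for it would leave other definitions open.

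We assume only that real policies mix and that mediator distributions overlap. We allow arbitrary adaptive experiments, and we treat the definition of the effect as something to be chosen.

**Contributions.** First, we show that the difficulty of the DME is governed by the single number $I$, and we find the leading constant in its doubly exponential sample complexity (Theorem 6.1). The lower bound also applies to natural and randomized interventional effects. Second, we give an experiment and an estimator for the Aumann–Shapley decomposition that are minimax optimal up to a logarithm, with no coverage assumption (Theorem 6.2). Third, and mainly, we prove that this is the only tractable decomposition in a broad class, both statistically and computationally (Theorems 6.3 and 6.4). For fixed $\zeta$, a fixed small error and $\tau\to\infty$, the results are as follows.

| Estimand | Observations needed | Computation from a simulator |
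|---|---|---|
| ATE, IDE, IME | $\tilde O(\tau)$ | randomized polynomial time |
| Aumann–Shapley mediator effect | $\tilde\Theta(\tau^2)$ | randomized polynomial time |
| DME | $\exp\exp\{I+O(\sqrt I)\}$ | PSPACE-hard |
| Any other rule | at least $\exp\exp(c\tau)$ | PSPACE-hard |

## 2 Related Work

Natural direct and indirect effects go back to Robins and Greenland (1992) and Pearl (2001). They are generally unidentified under intermediate confounding (Avin et al., 2005). Longitudinal work therefore uses random mediator interventions (VanderWeele and Tchetgen Tchetgen, 2017; Zheng and van der Laan, 2017; Díaz et al., 2022) or identified path-specific effects (Ou et al., 2026). Ge et al. (2023) introduced the infinite-horizon setting, and Luo et al. (2023) treated several mediators in linear models. Their guarantees are asymptotic for a fixed model, so our lower bounds do not contradict them.

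Qian (2025) observed that the usual effects become impractical with many time points, and proposed natural excursion effects, which alter a single decision point under the behavior policy. The effect singled out here is an integral of long-run analogues of those effects. To our knowledge, there was previously no lower bound for long-run mediation over all experiments, and no characterization of a decomposition by learnability.

In off-policy evaluation, stationary density ratios were developed by Liu et al. (2018) and Kallus and Uehara (2022). The closest minimax results are those of Hu and Wager (2023) and Mehrabi and Wager (2024). They fix the behavior policy and assume that the target chain mixes, and their rate exponents decay like the reciprocal of the mixing time. Here the exponent decays exponentially, under the best design. Standard perturbation bounds for Markov chains (Rudolf et al., 2024) concern perturbations that are small relative to the mixing rate.

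The rule we single out is due to Aumann and Shapley (1974). It has classical axiomatic characterizations (Billera and Heath, 1982) and is one of many path methods (Friedman, 2004). Related Shapley constructions appear in causal attribution (Quintas-Martinez et al., 2024). Our characterization assumes neither linearity nor symmetry.

Several tools are borrowed. Our estimator is of likelihood-ratio gradient type (Glynn, 1990). Lemma A.2 uses the martingale argument behind composition in differential privacy (Dwork et al., 2010). Our hard instances combine a CUSUM statistic (Page, 1954) with the combination-lock idea from reinforcement learning. Bhatnagar et al. (2011) previously encoded space-bounded computation in a Markov chain.

## 3 Preliminaries

### 3.1 Data Generating Process

The state, action and mediator spaces $\mathcal S,\mathcal A,\mathcal M$ are finite, of arbitrary size. Given $(S_t,A_t)$, a mediator $M_t$ is drawn from $p_m(\cdot|S_t,A_t)$. The next state and a reward $R_t\in[0,1]$ are then drawn from $p_{s',r}(\cdot|S_t,A_t,M_t)$. We retain the assumption of no unmeasured confounding, which gives these kernels their causal meaning.

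Write $P_\pi$ for the state kernel of a stationary policy $\pi$. For a kernel $P$, let $\delta(P)=\max_{s,s'}\|P(s,\cdot)-P(s',\cdot)\|_{\rm TV}$.

**Assumption 1 (Mediator overlap).** $p_m(m|s,a)\le e^\zeta p_m(m|s,a')$ for all $s,a,a',m$.

**Assumption 2 (Mixing).** $\delta(P_\pi^\tau)\le1/2$ for every stationary policy $\pi$.

We fix $\bar\zeta<\infty$ and take $0<\zeta\le\bar\zeta$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\bar\zeta$. Define
$$I=\tau\zeta\tanh(\zeta/2),$$
which is of order $\tau\zeta^2$. It bounds the Kullback–Leibler information that the mediators can carry about the actions during one mixing time.

### 3.2 Problem Formulation

Fix a target policy $\pi_e$ and a control policy $\pi_0$, with kernels $P_e$ and $P_0$. Put $p_m(m|s,\pi_e)=\sum_a\pi_e(a|s)p_m(m|s,a)$. The crossed kernel and the mediator ratio are
$$P_\times(s,s')=\sum_{a,m}\pi_0(a|s)\,p_m(m|s,\pi_e)\,p(s'|s,a,m),\qquad \rho_t=\frac{p_m(M_t|S_t,\pi_e)}{p_m(M_t|S_t,A_t)}.$$
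Let $d_e,d_0,d_\times$ be the stationary laws, written as row vectors. Let $r_0(s)$ be the mean reward at $s$ under $\pi_0$. The delayed effects of Ge et al. are
$$\mathrm{DME}=d_\times r_0-d_0r_0,\qquad \mathrm{DDE}=d_er_0-d_\times r_0 .$$
Their sum is the delayed treatment effect, $\mathrm{DTE}=\mathrm{ATE}-\mathrm{IDE}-\mathrm{IME}$.

An *experiment of size $n$* has an unlimited supply of independent participants, each starting at a state $s_0$. In each of $n$ rounds it selects a participant and an action, using all earlier data and external randomization. It then observes the mediator, the reward and the next state. Observational studies with a fixed behavior policy are a special case.

For an estimand $\psi$, define
$$\mathcal R_n(\psi)=\inf_{\text{experiment},\,\hat\psi}\ \sup_{\text{MMDP}}\ \mathbb E|\hat\psi-\psi| .$$
The supremum is over all MMDPs and policy pairs satisfying Assumptions 1 and 2. The procedure is told everything except $p_{s',r}$. Revealing $p_m$ strengthens the lower bounds, and Theorem 6.2 also covers unknown $p_m$.

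## 4 Effect Decomposition

To compare definitions, we let the two pathways be switched on gradually. On the triangle $\Delta=\{(x,y):0\le x\le y\le1\}$, set
$$P_{x,y}=(1-y)P_0+(y-x)P_\times+xP_e,\qquad F(x,y)=d_{x,y}r_0,$$
where $d_{x,y}$ is the stationary law of $P_{x,y}$. The mediator follows the target policy at a fraction $y$ of decision points, and the action does so at a fraction $x$. The constraint $x\le y$ keeps the convention of Ge et al. that the mediator is switched first within a decision point.

We call $F$ the *response surface*. Its diagonal consists of real policies, since $P_{u,u}$ is the kernel of $\pi_u=(1-u)\pi_0+u\pi_e$. Moreover,
$$\mathrm{DTE}=F(1,1)-F(0,0),\qquad \mathrm{DME}=F(0,1)-F(0,0).$$

**Proposition 4.1 (Identification).** Under Assumptions 1 and 2, each $d_{x,y}$ is unique and $F$ is smooth on $\Delta$. With $D=P_\times-P_0$,
$$\partial_yF(u,u)=\sum_{j\ge0}d_{u,u}\,D\,P_{u,u}^j\,r_0. \tag{1}$$

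**Definition 4.2.** A *rule* is a map $\Psi:C^1(\Delta)\to\mathbb R$ with the following properties.

- **(R1) Units.** $\Psi(aF+b)=a\Psi(F)$ for $a>0$ and $b\in\mathbb R$.
- **(R2) No interaction.** If $F(x,y)=f(x)+g(y)$, then $\Psi(F)=g(1)-g(0)$.
- **(R3) Continuity.** $\Psi$ is continuous in the $C^1$ norm.

The rule reports $\Psi(F)$ as mediated and $\mathrm{DTE}-\Psi(F)$ as direct.

By (R2), every rule reports no mediation when $P_\times=P_0$ and full mediation when $P_\times=P_e$. Integrating $\partial_yF\,dy$ along any monotone path from $(0,0)$ to $(1,1)$ gives a rule. So does any average, minimum or maximum of such integrals. The DME uses the path through $(0,1)$. The Aumann–Shapley rule, or *diagonal rule*, is
$$\Psi^*(F)=\int_0^1\partial_yF(u,u)\,du .$$

By (1), its integrand is the cumulative delayed effect of switching a single mediator from control to treated, in a population that follows $\pi_u$. Equivalently, convert the decision points from control to target one at a time in random order, and add up the changes caused by the mediators (cf. Owen, 1972). The two definitions differ by an interaction term:
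$$\Psi^*(F)-\mathrm{DME}=\iint_\Delta\partial_x\partial_yF .$$

## 5 Dynamic Treatment Effects Evaluation

The ATE, IDE, IME and DTE are easy to estimate. Each is a difference of limiting means of bounded variables, observed after running a real policy and involving at most one factor $\rho_t$. Runs of length $O(\tau\log n)$ therefore give error $O(\sqrt{\tau\log n/n})$. The difficulty lies in splitting the DTE. Both estimators below use $N$ participants, each for $k+1$ rounds.

### 5.1 Importance Sampling Estimator

For the DME, run $\pi_0$ and compute
$$\frac1N\sum_{i=1}^N\Big(\prod_{t<k}\rho_{i,t}-1\Big)R_{i,k}. \tag{2}$$

### 5.2 Dose-Randomized Estimator

For the diagonal rule, give participant $i$ a dose $u_i\in(0,1)$ drawn with density $\frac12(1-u)^{-1/2}$. At each $t<k$, draw $J_{i,t}\sim\mathrm{Bernoulli}(u_i)$. Use $\pi_e$ if $J_{i,t}=1$ and $\pi_0$ otherwise. Use $\pi_0$ at time $k$. The estimator is
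$$\frac1N\sum_{i=1}^N\frac{2R_{i,k}-1}{\sqrt{1-u_i}}\sum_{t<k}(1-J_{i,t})(\rho_{i,t}-1). \tag{3}$$
A sum of mediator ratios has replaced the product in (2). No transition model, value function or stationary density ratio is needed.

### 5.3 Learning Nuisance Functions

If $p_m$ is unknown, spend half of the budget on separate participants. For each one, draw $u\in(0,1)$ and $t\in\{0,\dots,k-1\}$ uniformly. Run $\pi_u$ for $t$ steps, take a uniformly random action, and record the last state, action and mediator. Let $\hat p_m$ be the empirical conditional law, chosen arbitrarily on unseen pairs. In (3), replace $\rho$ by a minimizer $\hat\rho\in[e^{-\zeta},e^\zeta]$ of $|\hat p_m(m|s,\pi_e)-\hat\rho\,\hat p_m(m|s,a)|$.

## 6 Statistical Guarantees

We begin with the existing estimand.

**Theorem 6.1 (Threshold).**

1. If $I\le c$, then $\delta(P_\times^\tau)\le1-c$ and $\sum_sd_\times(s)^2/d_0(s)\le C$. For $n\ge2$,
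$$\mathcal R_n(\mathrm{DME})\le C\sqrt{\tau\log n}\;n^{-1/2+CI}.$$
2. If $I\ge C$, then for all $n\ge\tau$,
$$\tfrac15\,n^{-\exp(-I+C\sqrt I)}\ \le\ \mathcal R_n(\mathrm{DME})\ \le\ 6\,(n/\tau)^{-\exp(-I-C\sqrt I)}.$$
3. Suppose that $I\ge C$, and restrict the class to models with $|\mathcal S|\le\tau$ and $\delta(P_\times^\tau)\le1/2$. The minimax error is still at least $1/4$ for $n\le\exp(I-C\sqrt I)$.

For small $I$, statement 1 derives mixing and coverage of the crossed process from conditions on real policies. For large $I$, statement 2 shows that neither better design nor better estimation removes the curse. Statement 3 shows that assuming the crossed process mixes still leaves an exponential cost.

In the hard instances the mediator depends only on the current action. There is no intermediate confounding, so the natural effect and both randomized interventional effects coincide. The lower bounds apply to all three. The proof is in Appendix B.

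**Theorem 6.2 (Minimax rate of the diagonal rule).** For $n\ge\tau\ge4$,
$$c\,\frac{\zeta\tau}{\sqrt n}\ \le\ \mathcal R_n(\Psi^*)\ \le\ C\,\frac{\zeta\tau\log n}{\sqrt n}.$$
The upper bound is attained by (3). When $p_m$ is unknown, the procedure of Section 5.3 has error at most $C\sqrt{|\mathcal S||\mathcal A||\mathcal M|(\tau\log n)^3/n}$.

The proof is in Appendix C. Our main result is that no other rule has such a guarantee.

**Theorem 6.3 (Uniqueness).** Let $\Psi\ne\Psi^*$ be a rule and let $\zeta>0$. There are positive $\epsilon,c,C,\tau_0$, depending only on $\Psi$ and $\zeta$, such that the following hold for $\tau\ge\tau_0$.

1. $\mathcal R_n(\Psi)\ge\epsilon$ for all $n\le\exp(e^{c\tau})$.
2. Restrict the class to models with $|\mathcal S|\le C\tau^3$ and $\delta(P_{x,y}^\tau)\le1/2$ throughout $\Delta$. The minimax error is still at least $\epsilon$ for $n\le e^{c\tau}$.

Both bounds hold with binary actions and mediators, when always treating is compared with never treating.

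The proof, in Appendix D, rests on two facts. Every smooth surface agrees to first order along the diagonal with an additive surface, on which every rule returns the diagonal value. The remainder can be hidden in states that real policies almost never visit.

The obstruction persists when the model is completely known. A *simulator* consists of Boolean circuits that sample from $\pi_0,\pi_e,p_m$ and $p_{s',r}$ using fair bits, together with $s_0$ and the number $\tau$ in unary. Assumptions 1 and 2 are promised to hold. A simulator can also run the crossed process.

**Theorem 6.4 (Computation).** Fix $\zeta>0$. From a simulator, $\Psi^*$ can be approximated within $\epsilon$ in randomized time polynomial in the input size and $1/\epsilon$. For every other rule, there is an $\epsilon>0$ for which approximation within $\epsilon$ is PSPACE-hard.

The proof is in Appendix E.

## 7 Examples

### 7.1 Toy Example

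The following model gives the lower bound in Theorem 6.1(2). Take binary actions, $\pi_e\equiv1$ and $\pi_0\equiv0$. Let $M_t=A_t\oplus Z_t$, where the $Z_t$ are independent $\mathrm{Bernoulli}(p)$ variables. Set
$$p=\frac1{1+e^\zeta},\qquad v=1-2p=\tanh(\zeta/2),\qquad h=\lfloor\tau v-2\sqrt\tau\rfloor .$$
The state is $(X_t,Y_t)\in\{0,\dots,h\}\times\{0,\dots,K\}$. It starts at $(0,0)$ and evolves by
$$X_{t+1}=\begin{cases}\min(h,X_t+1),&M_t\ne A_t,\\ \max(0,X_t-1),&M_t=A_t,\end{cases}\qquad Y_{t+1}=\min(K,Y_t+1)\,1\{X_{t+1}>0\}.$$
The reward is $R_t=\theta\,1\{Y_t=K\}$, where $\theta\in\{0,1\}$ is unknown.

Here $X_t$ is a backlog that grows when behavior disagrees with the prompt, and $Y_t$ is the time since it was last cleared. Under every real policy the backlog drifts down and usually clears within $\tau$ steps. In the crossed process it drifts up and stays positive for exponentially long. A real participant has an episode that long with doubly exponentially small probability.

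For $\zeta=1$ and $\tau=100$, the proof gives $\mathcal R_n(\mathrm{DME})\ge\frac15n^{-\gamma}$ with $\gamma<10^{-9}$. Guaranteeing error $0.1$ thus takes more than $2^{10^9}$ observations. For the diagonal rule, bound (7) with $j=20$ guarantees that error with $10^9$ observations.

### 7.2 Two Variants

The difficulty extends to estimands that are not rules. It can also be attached to any model in which treatment moves the mediator.

**Proposition 7.1.**

1. Let $\mathrm{DME}^{(2)}$ be the effect in the reverse ordering (Ge et al., 2023, Appendix B). Let $\psi$ be any functional of the model that equals the DME whenever $\mathrm{DME}=\mathrm{DME}^{(2)}$. Then $\mathcal R_n(\psi)$ is at least one eighth of the lower bound in Theorem 6.1(2).
2. Fix any MMDP satisfying the assumptions, with $p_m(\cdot|s,a)\ne p_m(\cdot|s,\pi_e)$ whenever $\pi_0(a|s)>0$. Fix $b\in[0,1]$. There is a $c>0$, depending on the model, such that for every large $\tau$ some model with two additional unrecorded state coordinates has the following properties:
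   - every policy based on the original state mixes within $\tau$ steps;
   - the law of any experiment of size $n$ differs from the original by at most $n\exp(-e^{c\tau})$ in total variation;
   - $|d_\times r_0-b|\le e^{-c\tau}$.

The proof is in Appendix F.

## 8 Conclusion

The Markov property alone does not remove the curse of horizon from mediation analysis. For the usual delayed effects, the worst-case cost becomes prohibitive once $\tau\zeta^2$ is large. Among rules based on stationary response surfaces, only the Aumann–Shapley rule avoids it. Our estimator for that rule calls for one change to a micro-randomized trial: the treatment frequency is itself randomized across participants.

The lower bounds are worst-case, and parametric assumptions can evade them by extrapolation. The uniqueness theorem does not cover decompositions that rely on time-ordered, nonstationary interventions. Under interaction, the diagonal effect answers a different question from the DME, and it can exceed the range of the reward. The exact rate exponent for moderate $I$, and the necessity of the logarithm in Theorem 6.2, remain open.

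## A Auxiliary Results

Write $\operatorname{osc}f=\max f-\min f$. We use the standard inequalities $\delta(PP')\le\delta(P)\delta(P')$ and $\operatorname{osc}(Pf)\le\delta(P)\operatorname{osc}f$. Let $p,v$ be as in Section 7.1, and put $\sigma=2\sinh(\zeta/2)$. Both $v$ and $\sigma$ are of order $\zeta$. The product $L_k=\prod_{t<k}\rho_t$ is the likelihood ratio of $k$ crossed steps to $k$ control steps.

**Lemma A.1.** Conditionally on the past and on $(S_t,A_t)$,
$$\mathbb E\rho_t=1,\quad \mathbb E(-\log\rho_t)\le\zeta v,\quad \mathbb E(\rho_t-1)^2\le\sigma^2,\quad \mathbb E\rho_t^3\le e^{C\zeta^2}.$$
Moreover, $\|Df\|_\infty\le\frac\sigma2\operatorname{osc}f$.

*Proof.* The ratio has mean one and lies in $[e^{-\zeta},e^\zeta]$. Among such variables, the mean of a convex function is maximized by placing mass $p$ at $e^\zeta$ and mass $1-p$ at $e^{-\zeta}$. This gives the second and third claims. Expanding around one gives $\mathbb E\rho_t^3\le1+(2+e^\zeta)\sigma^2$.

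For any constant $b$, we have $Df(s)=\mathbb E^{\pi_0}[(\rho_0-1)(f(S_1)-b)\mid S_0=s]$. Take $b$ to be the midrange of $f$ and apply Cauchy–Schwarz. ∎

**Lemma A.2.** $\delta(P_\times^\tau)\le1-\beta$, where $\beta=\frac14\exp(-I-3\zeta\sqrt\tau)$.

*Proof.* Run $\pi_0$ from any state. Each $-\log\rho_t$ lies in $[-\zeta,\zeta]$ and has conditional mean at most $\zeta v$. The Azuma–Hoeffding inequality gives $\Pr(L_\tau<4\beta)\le e^{-9/2}<1/8$. Hence $P_\times^\tau(s,B)\ge4\beta\{P_0^\tau(s,B)-1/8\}$ for every set $B$.

Assumption 2 gives $P_0^\tau(s,B)+P_0^\tau(s',B^c)\ge1/2$. Therefore $P_\times^\tau(s,B)+P_\times^\tau(s',B^c)\ge\beta$ for all $s,s',B$, which is the claim. ∎

**Lemma A.3.** Consider two models with estimands $\psi_0$ and $\psi_1$.

(i) If the data laws are at total variation distance $V$, every estimator has mean absolute error at least $\frac12|\psi_1-\psi_0|(1-V)$ in one of the models.

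(ii) Suppose that both models are driven by one i.i.d. noise sequence per participant, and give the same observations until a participant enters a set $\mathcal H$. Suppose that entry is possible only if, from some earlier time on, that participant's noise sequence lies in a fixed set of probability at most $\alpha$. Then $V\le n\alpha$ for every experiment of size $n$.

*Proof.* For (i), integrate $|\hat\psi-\psi_0|+|\hat\psi-\psi_1|\ge|\psi_1-\psi_0|$ against the minimum of the two laws.

For (ii), use the same noise and external randomization in both models. At each round, the unused noise of the selected participant is independent of the past and has its original law. A union bound over the $n$ rounds finishes the proof. ∎

*Proof of Proposition 4.1.* Assumption 1 gives $P_\times\ge e^{-\zeta}P_0$ entrywise, and hence $P_{x,y}\ge e^{-\zeta}P_{x,x}$. Thus $\delta(P_{x,y}^\tau)\le1-e^{-\zeta\tau}/2$, and the chain converges to a unique stationary law. This law solves a nonsingular linear system with coefficients affine in $(x,y)$. So $F$ is rational, with no pole on $\Delta$.

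The perturbation identity of Schweitzer (1968), obtained by telescoping, reads
$$F(u,y)-F(u,u)=(y-u)\sum_{j\ge0}d_{u,y}DP_{u,u}^jr_0 .$$
The series converges uniformly by Lemma A.1 and Assumption 2. Letting $y\downarrow u$ proves (1) for $u<1$, and continuity covers $u=1$. ∎

## B Proof of Theorem 6.1

Parts I and II prove the upper bounds. Parts III and IV prove the lower bounds.

**Part I. Error of (2).** Take $k=j\tau$. The mean of (2) is $(P_\times^kr_0-P_0^kr_0)(s_0)$. By Lemma A.2 and Assumption 2, its bias is at most $2e^{-\beta j}$. Each summand has second moment at most $\mathbb EL_k^2\le e^{\sigma^2k}$. If $n\ge k+1$, take $N=\lfloor n/(k+1)\rfloor\ge n/(4k)$. This gives
$$\mathcal R_n(\mathrm{DME})\le2e^{-\beta j}+\sqrt{4j\tau e^{\sigma^2\tau j}/n}. \tag{4}$$

If $I\le1$, then $\beta\ge\beta_0$ for a constant $\beta_0>0$. Choosing $j=\lceil\beta_0^{-1}\log n\rceil$ gives the rate in statement 1. If $n\le k$, that rate is trivial because $|\mathrm{DME}|\le1$.

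For statement 2, put $b=\sigma^2\tau+2$ and $j=\lfloor b^{-1}\log(n/\tau)\rfloor$. If $j\ge1$, then $n\ge\tau e^{bj}\ge k+1$, and the right side of (4) is at most
$$2e^{-\beta j}+\sqrt{4je^{-2j}}\le4e^{-\beta j}\le6(n/\tau)^{-\beta/b}.$$
If $j=0$, the last expression exceeds one. Finally, $\beta/b\ge e^{-I-C\sqrt I}$ for $I\ge1$.

**Part II. Coverage for small $I$.** Since $P_\times\le e^\zeta P_0$, the densities $w_j=d_0P_\times^{j\tau}/d_0$ exist. Under the stationary control process, $w_j(S_{j\tau})=\mathbb E(L_{j\tau}\mid S_{j\tau})$. With norms taken under $d_0$, Lemmas A.1 and A.2 give
$$\|w_j\|_3^3\le e^{CIj},\qquad\|w_{j+1}-w_j\|_1\le2e^{-\beta_0j}.$$
By Cauchy–Schwarz, $\|g\|_2^4\le\|g\|_1\|g\|_3^3$. Hence $\|w_{j+1}-w_j\|_2^4\le16e^{-\beta_0j+CI(j+1)}$. When $CI\le\beta_0/2$, summing over $j$ bounds $\|d_\times/d_0\|_2$ by a constant. This completes statement 1.

**Part III. Lower bound in statement 2.** Use the model of Section 7.1 with $K=j\tau$ and $j$ even. Assumption 1 holds. Also $\zeta h\ge I-C\sqrt I$, which is large when $I$ is large.

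*Real policies.* The state is a function of the bits $Z_t$, whatever the actions. Call a stretch of $\tau$ consecutive bits *bad* if $\sum(2Z_t-1)>-h$. By Hoeffding's inequality, a stretch is bad with probability at most $e^{-2}$.

If $X_1,\dots,X_\tau$ are all positive, then $0<X_\tau\le h+\sum_{t<\tau}(2Z_t-1)$, so the first stretch is bad. Copies driven by the same bits preserve the order of $X$. They all merge at $(0,0)$ when the copy started from $X_0=h$ reaches zero. Thus $\delta(P_\pi^\tau)\le e^{-2}$, and Assumption 2 holds.

Reaching $Y=K$ requires $j$ consecutive bad stretches. Therefore $d_0(Y=K)\le e^{-2j}$, and Lemma A.3(ii) applies with $\alpha=e^{-2j}$.

*The crossed process.* Now $X$ moves up with probability $1-p$. It is reversible, with stationary law $\mu(x)\propto e^{\zeta x}$. Let $\tilde P$ be its kernel restricted to $\{1,\dots,h\}$, which is self-adjoint in $L^2(\mu)$.

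Put $f(x)=1-e^{-\zeta x}$. Then $\tilde Pf=f$ below $h$, and $(f-\tilde Pf)(h)=ve^{-\zeta h}$. Since $\mu(h)=(1-e^{-\zeta})/(1-e^{-\zeta(h+1)})$, we have $\mu(h)f(h)\le\zeta$. For large $I$ it follows that
$$\langle f,f-\tilde Pf\rangle\le\zeta ve^{-\zeta h},\qquad\|f\|^2\ge1-2(h+1)\mu(h)e^{-\zeta h}\ge\tfrac12 .$$
We have $0\le f\le1$, and $K$ is even. Jensen's inequality for the spectral measure of $f$ therefore gives
$$d_\times(Y=K)\ge\langle f,\tilde P^Kf\rangle\ge\|f\|^2\Big(\frac{\langle f,\tilde Pf\rangle}{\|f\|^2}\Big)^K\ge\tfrac12(1-2\zeta ve^{-\zeta h})^K\ge\tfrac12e^{-\gamma j}, \tag{5}$$
where $\gamma=4Ie^{-\zeta h}\le e^{-I+C\sqrt I}$. For large $I$ we have $\gamma\le0.01$.

*Conclusion.* Let $j$ be the least even integer with $e^{2j}\ge100n$, so that $j\le\frac12\log n+5$. The DME is zero for $\theta=0$. For $\theta=1$ it is at least $\frac12e^{-\gamma j}-e^{-2j}\ge0.46\,n^{-\gamma}$. Lemma A.3, with $V\le0.01$, gives $\mathcal R_n(\mathrm{DME})\ge n^{-\gamma}/5$.

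**Part IV. Statement 3.** Drop $Y$, which leaves $h+1\le\tau$ states. The crossed chain is the mirror image of the real chain, so it also mixes within $\tau$ steps. Let $R_t=\theta1\{X_t\ge h'\}$ with $h'=h+1-\lceil1/\zeta\rceil$. Then
$$\zeta h'\ge\zeta h-1,\qquad d_\times(X\ge h')\ge1-e^{-1},\qquad d_0(X\ge h')\le e^{-\zeta h'}.$$
To reach $h'$, the partial sums of $2Z_t-1$ must climb to $h'$ after some visit of $X$ to zero. Since $\exp\{\zeta\sum(2Z_t-1)\}$ is a martingale, Lemma A.3(ii) applies with $\alpha=e^{-\zeta h'}$. For $n\le e^{\zeta h'}/100$, the error is at least $1/4$. ∎

## C Proof of Theorem 6.2

**Part I. Known mediator law.** Take $k=j\tau$ and abbreviate $P=P_{u,u}$. Let $\Gamma$ be one summand of (3), and define
$$g_k(u)=\sum_{i<k}(P^{k-1-i}DP^ir_0)(s_0).$$
Given $u$, the variables $(1-J_t)(\rho_t-1)$ are martingale differences with second moments at most $(1-u)\sigma^2$. Thus $\mathbb E(\Gamma^2\mid u)\le k\sigma^2$. Also,
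$$\mathbb E[(1-J_t)(\rho_t-1)R_k\mid u]=(1-u)(P^tDP^{k-1-t}r_0)(s_0).$$
Hence $\mathbb E(\Gamma\mid u)=2\sqrt{1-u}\,g_k(u)$ and $\mathbb E\Gamma=\int_0^1g_k(u)\,du$.

By Lemma A.1, $\|DP^ir_0\|_\infty\le\frac\sigma22^{-\lfloor i/\tau\rfloor}$. For $i<k$ we have $\lfloor i/\tau\rfloor+\lfloor(k-1-i)/\tau\rfloor=j-1$. Comparing with (1) term by term,
$$|g_k(u)-\partial_yF(u,u)|\le k\sigma2^{-(j-1)}+\sigma\tau2^{-j}=\sigma\tau(2j+1)2^{-j}. \tag{6}$$
The error of (3) is therefore at most
$$\sigma\sqrt{j\tau/N}+\sigma\tau(2j+1)2^{-j}. \tag{7}$$
Choose $j=\lceil\log_2n\rceil$ and $N=\lfloor n/(k+1)\rfloor$. If $N=0$, output zero; in that case $|\mathbb E\Gamma|\le\sigma\sqrt k\le\sigma k/\sqrt n$. Both cases give the stated upper bound.

**Part II. Unknown mediator law.** Let $\bar\mu=k^{-1}\sum_{t<k}\int_0^1P_{u,u}^t(s_0,\cdot)\,du$. Given $\hat\rho$, the substitution changes $\Gamma$ in mean absolute value by at most
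$$\frac k2\sum_{s,a,m}\bar\mu(s)\pi_0(a|s)p_m(m|s,a)\,|\hat\rho-\rho|. \tag{8}$$
The minimizing property of $\hat\rho$ and the triangle inequality give
$$p_m(m|s,a)|\hat\rho-\rho|\le2e^\zeta|\hat p_m-p_m|(m|s,a)+2|\hat p_m-p_m|(m|s,\pi_e).$$

There are $N'=\lfloor n/(2k)\rfloor$ training participants. The count $N_{s,a}$ of a pair is binomial with parameters $N'$ and $\bar\mu(s)/|\mathcal A|$. So
$$\mathbb E\|\hat p_m(\cdot|s,a)-p_m(\cdot|s,a)\|_1\le2\,\mathbb E\sqrt{\frac{|\mathcal M|}{N_{s,a}+1}}\le2\sqrt{\frac{|\mathcal M||\mathcal A|}{(N'+1)\bar\mu(s)}} .$$
Since $\sum_s\sqrt{\bar\mu(s)}\le\sqrt{|\mathcal S|}$, the mean of (8) is at most $C\sqrt{|\mathcal S||\mathcal A||\mathcal M|k^3/n}$. Adding the error from Part I for the other half of the budget proves the claim.

**Part III. Lower bound.** Keep the policies and mediator law of Section 7.1, and put $k=\lfloor\tau/2\rfloor$. The state stores the last $k$ indicators $1\{M\ne A\}$, with sum $B_t$, and a bit $H_t$. The reward is $H_t$. At each step, with probability $1/k$, the bit is redrawn from $\mathrm{Bernoulli}(\frac12+\theta\epsilon1\{B_t\ge i\})$. Here $\theta\in\{0,1\}$, $\epsilon=\frac14\sqrt{k/n}$, and $i-1$ is a mode of $\mathrm{Bin}(k-1,p)$.

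Under common noise, the stored indicators agree after $k$ steps. A redraw occurs in the next $k$ steps with probability at least $1-e^{-1}$. So Assumption 2 holds.

Write $T_i(q)=\Pr\{\mathrm{Bin}(k,q)\ge i\}$. Under $P_{x,y}$, the indicators are independent with mean $p+v(y-x)$. Thus $F=\frac12+\theta\epsilon T_i(p+v(y-x))$, and
$$\Psi^*(F)=\theta\epsilon vk\Pr\{\mathrm{Bin}(k-1,p)=i-1\}\ge\theta\epsilon v\sqrt k/4,$$
where Chebyshev's inequality bounds the modal probability.

By convexity, each round contributes at most $4\epsilon^2/k$ to the Kullback–Leibler divergence of the model $\theta=1$ from the model $\theta=0$. The total is at most $1/4$, so Pinsker's inequality gives $V\le1/2$. Lemma A.3(i) yields error at least $vk/(64\sqrt n)$. ∎

## D Proof of Theorem 6.3

Part I finds two surfaces that agree to first order on the diagonal but have different values of $\Psi$. Part II builds two models. Parts III and IV show that their surfaces approximate those of Part I. Part V verifies mixing, and Part VI shows that the models cannot be distinguished. Constants in this section may depend on $\Psi$ and $\zeta$.

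**Part I. An additive companion.** Polynomials with rational coefficients are dense in $C^1(\Delta)$. By (R3), one of them, $F_1$, satisfies $\kappa:=|\Psi(F_1)-\Psi^*(F_1)|>0$. Define
$$g(y)=\int_0^y\partial_yF_1(u,u)\,du,\qquad F_0(x,y)=F_1(x,x)-g(x)+g(y).$$
By (R2), $\Psi(F_0)=\Psi^*(F_1)$, so $|\Psi(F_1)-\Psi(F_0)|=\kappa$.

The polynomial $G=F_1-F_0$ vanishes on the diagonal, as does $\partial_yG$. It is therefore divisible by $z^2$, where $z=y-x$. In particular,
$$|G|\le Cz^2,\qquad|\nabla G|\le Cz\qquad\text{on }\Delta. \tag{9}$$
Let $b\ge2$ bound the degrees of $F_0$ and $G$.

**Part II. Construction.** In this section, let $p$ be a dyadic rational in $[1/(1+e^\zeta),1/2)$, and put $v=1-2p$. Take $\pi_e\equiv1$, $\pi_0\equiv0$ and $M_t=A_t\oplus Z_t$, with independent $Z_t\sim\mathrm{Bernoulli}(p)$. Assumption 1 holds.

The chain $P_{x,y}$ is generated by i.i.d. pairs $(A_t,M_t)$ satisfying
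$$\mathbb EA_t=x,\qquad\mathbb EM_t=p+vy,\qquad\Pr(M_t\ne A_t)=p+vz. \tag{10}$$

Fix a rational $z_0\in(0,1/4)$, to be chosen in Part IV. Let $\ell$ be the largest power of two with $16\ell\le\tau$. Put
$$k=\ell-b,\qquad a=kv^2z_0^2,\qquad i_0=\lfloor k(p+vz_0)\rfloor+1.$$
Take $K=2^{\lfloor a\rfloor}$ for statement 1 and $K=1$ for statement 2. The transitions also use independent coins $E_t\sim\mathrm{Bernoulli}(1/2)$ and $\xi_t\sim\mathrm{Bernoulli}(1/\ell)$. The state has three components, all initially zero.

*The window* $W_t$ stores the last $b$ pairs $(EA,EM)$. By (10), $2EA$ is unbiased for $x$, and $(2EM-p)/v$ is unbiased for $y$. Multiplying such terms from distinct times gives functions $\phi_0,\phi_1$, independent of $\tau$, with
$$\mathbb E\phi_0(W_t)=F_0(x,y),\qquad\mathbb E\phi_1(W_t)=G(x,y)\qquad(t\ge b).$$

*The clock* is either idle or inside a block of $\ell$ steps. If it is idle and $\xi_t=1$, step $t$ is the first step of a block. The clock stores its position and the number of disagreements $M\ne A$ seen in the first $k$ steps of the block. Both are zero when it is idle.

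*The counters* $Y(i)\in\{0,\dots,K\}$, for $i_0\le i\le k$, are nonincreasing in $i$. When a block ends with count $B$, they are updated by
$$Y(i)\leftarrow\min\{K,Y(i)+1\}\,1\{B\ge i\}.$$
This update preserves monotonicity. For $K=1$, the whole model has at most $4^b\ell(k+1)^2\le C\tau^3$ states.

Let $\lambda$ equal zero below $p+vz_0$, equal one above $p+2vz_0$, and be linear in between. Define
$$w_i=\lambda(i/k)-\lambda((i-1)/k),\qquad U=\sum_{i=i_0}^kw_i1\{Y(i)=K\}\in[0,1].$$
Once $K$ blocks have ended, $U=\lambda(B_*/k)$, where $B_*$ is the smallest count among the last $K$ blocks. With $\Lambda=\|\phi_0\|_\infty+\|\phi_1\|_\infty$ and $\theta\in\{0,1\}$, the reward is
$$R_t=\frac12+\frac{\phi_0(W_t)+\theta\,\phi_1(W_t)\,U_t}{2\Lambda}\in[0,1].$$

**Part III. The response surface.** Run $P_{x,y}$ and condition on the coins $\xi$. The window depends on the last $b$ steps. The counts of completed blocks depend on disjoint sets of earlier steps, because each block ends with $b$ uncounted steps. These counts are therefore independent of the window and are i.i.d. $\mathrm{Bin}(k,q)$, where $q=p+vz$.

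Letting $t\to\infty$, the response surface is
$$\frac12+\frac{F_0+\theta\,G\,\chi(z)}{2\Lambda},\qquad\chi(z)=\mathbb E\lambda(B_*/k)=\sum_iw_iT_i(q)^K, \tag{11}$$
where $T_i(q)=\Pr\{\mathrm{Bin}(k,q)\ge i\}$.

**Part IV. Approximation in $C^1$.** Put $\nu(z)=\Pr\{B_*<k(p+2vz_0)\}$. Clearly $0\le1-\chi\le\nu$. We also need a bound on $\chi'$ that does not grow with $k$ or $K$.

Differentiating the binomial tail and using $1-q\ge p$,
$$T_i'(q)=\frac{k-i+1}{1-q}(T_{i-1}-T_i)\le\frac kp(T_{i-1}-T_i).$$
By convexity,
$$KT_i^{K-1}(T_{i-1}-T_i)\le T_{i-1}^K-T_i^K=\Pr(B_*=i-1).$$
Further, $w_i\le1/(kvz_0)$, and $w_i>0$ implies $i-1<k(p+2vz_0)$. Hence
$$0\le\chi'(z)=v\sum_iw_iKT_i^{K-1}T_i'\le\frac{\nu(z)}{pz_0}. \tag{12}$$

For $z\ge3z_0$, Hoeffding's inequality gives $\nu(z)\le Ke^{-2a}\le e^{-a}$. For $z\le3z_0$, use $\nu\le1$. Combining these with (9) and (12),
$$\|F_1-(F_0+G\chi)\|_{C^1}=\|G(1-\chi)\|_{C^1}\le C(z_0+e^{-a}/z_0),$$
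where $C$ does not depend on $z_0$ or $\tau$.

Choose $z_0$ small and then $\tau_0$ large. By (R3), $|\Psi(F_0+G\chi)-\Psi(F_1)|\le\kappa/2$ for all $\tau\ge\tau_0$. By (R1) and (11), the estimands for $\theta=0$ and $\theta=1$ differ by at least $\kappa/(4\Lambda)$.

**Part V. Mixing.** Run any stationary policy from two states, with common $(Z_t,\xi_t,E_t)$. The clock and counters do not depend on the actions. Consider three successive periods.

1. In the first $10\ell$ steps, one of ten disjoint stretches of length $\ell$ has $\xi\equiv0$, except with probability at most $(3/4)^{10}$. After such a stretch both clocks are idle, and they agree from then on.
2. In the next $5\ell$ steps, a new block starts and ends, except with probability at most $e^{-3}$. Its count is below $i_0$, except with probability at most $e^{-2a}$. All counters are then zero, and they agree from then on.
3. The next $\ell$ steps contain $b$ consecutive zeros of $E$, except with probability at most $(1-2^{-b})^{\lfloor\ell/b\rfloor}$. The windows then agree as well, and we use common actions afterwards.

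For large $\tau$, the failure probabilities sum to less than $1/2$. Since $16\ell\le\tau$, Assumption 2 holds.

When $K=1$, every common completed block makes the counters agree, whatever its count. The same argument with common pairs $(A_t,M_t)$ then gives $\delta(P_{x,y}^\tau)\le1/2$ throughout $\Delta$.

**Part VI. Indistinguishability.** The two rewards agree unless $Y(i_0)=K$. Reaching this set requires $K$ consecutive blocks with counts at least $i_0$. In a real experiment the counts are $\mathrm{Bin}(k,p)$, whatever the actions. Lemma A.3(ii) thus applies with $\alpha=e^{-2aK}$.

For $n\le\frac12e^{2aK}$, the minimax error is at least $\epsilon=\kappa/(16\Lambda)$. Since $a$ is of order $\tau$, the two choices of $K$ give the two statements. ∎

## E Proof of Theorem 6.4

**Part I. The diagonal rule.** By (6), it suffices to approximate $\int_0^1g_k(u)\,du$ for some $k=O(\tau\log(2\tau/\epsilon))$. Each of the $k$ terms of $g_k(u)$ is a difference of two means of $[0,1]$-valued variables that the simulator can sample. By coupling, each mean is $k$-Lipschitz in $u$. Monte Carlo averaging on a dyadic grid of mesh $O(\epsilon/k^2)$ therefore takes polynomial time.

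**Part II. Other rules.** Fix a language in PSPACE and an input. The deciding machine has configurations of $m$ bits, with $m$ polynomial in the input length. It halts within $2^m$ steps, and we make its halting configurations absorbing.

Use the model of Appendix D with $\tau=O(m)$ large enough that $\tau\ge\tau_0$ and $K=2^{\lfloor a\rfloor}\ge2^m$. Append a configuration to the state, initially the starting configuration. At the end of a block, advance it by one machine step if the count is at least $i_0$, and reset it otherwise. In the reward, replace $\theta$ by the indicator that the configuration is accepting.

The coupling in Part V of Appendix D also merges the configurations, so the promise holds. Starting from $s_0$, the event $U>0$ implies that the machine has made at least $K$ steps since its last reset. The surface is therefore (11), with $\theta$ equal to the machine's answer.

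All coins are dyadic, all rewards are rational, and the state has polynomially many bits. The circuits can thus be built in polynomial time. On rejected inputs, the estimand is the fixed number $\Psi(F_0)/(2\Lambda)$. On accepted inputs, it is at least $\kappa/(4\Lambda)$ away from that number. An approximation within $\kappa/(16\Lambda)$ decides the language. ∎

## F Proof of Proposition 7.1

**Part I.** For rewards that depend only on the state, $\mathrm{DME}^{(2)}$ is the long-run mean under $\pi_e$ minus the long-run mean with treated actions and control mediators.

Append $H_{t+1}=E_t(1-2A_t)$ to the toy example, with independent $E_t\sim\mathrm{Bernoulli}(1/4)$. Use the reward $\frac12+\frac\theta2H_t1\{Y_t=K\}$. Coupling fails at time $\tau$ with probability at most $e^{-2}+1/4<1/2$, so Assumption 2 holds.

The law of $(X,Y)$ is the same in both crossed processes. The mean of $H$ is $1/4$ under control actions and $-1/4$ under treated actions. Hence
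$$\mathrm{DME}=\mathrm{DME}^{(2)}=\tfrac\theta8\{d_\times(Y=K)-d_0(Y=K)\}.$$
Part III of Appendix B now applies, with the gap divided by eight.

**Part II.** For each $(s,a)$ with $\pi_0(a|s)>0$, choose a set $B$ of mediator values with $t_{s,a}=p_m(B|s,\pi_e)-p_m(B|s,a)>0$. Let $v'=\frac12\min t_{s,a}$. After observing $M_t$, draw a bit $Z_t$ with mean
$$\frac{1-v'}2+\frac{v'}{t_{s,a}}\{1_B(M_t)-p_m(B|s,a)\}\in[0,1].$$
For all other pairs, use mean $(1-v')/2$. Given the past and $(S_t,A_t)$, the bit has mean $(1-v')/2$ in a real experiment and $(1+v')/2$ in the crossed process. In a real experiment it may therefore be generated first, as i.i.d. noise.

Let $\tau_1$ be the mixing time of the original model. Drive the coordinates $(X,Y)$ of the toy example by these bits. Use the parameters $\tau'=\tau-3\tau_1$ and $\zeta'$, where $\tanh(\zeta'/2)=v'$. Take $K=j\tau'$ with $j=\lceil e^{\zeta'h/2}\rceil$. Replace the reward by $b$ when $Y=K$.

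The original states can be coupled to agree at time $3\tau_1$ with probability at least $7/8$. The new coordinates then merge within $\tau'$ steps, except with probability at most $e^{-2}$. This proves the mixing claim.

Lemma A.3(ii) bounds the total variation distance by $ne^{-2j}$. A union bound gives $d_\times(Y<K)\le K\mu(0)\le Ke^{-\zeta'h}$. Since $h$ grows linearly in $\tau$, the other two claims follow. ∎
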